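# Convexity of elliptical chance constraints with uniformly regular copulas: a sharp trade-off between smoothness and tails

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a joint chance constraint $\mathbb P\{Vx\le D\}\ge p$ whose rows are elliptically distributed, with smooth and comparable tails of index at least $\nu$. Examples are Student rows with $\nu$ degrees of freedom and normal rows ($\nu=\infty$). The copula $C_x$ of $Vx$ changes with the decision $x$, and the known copula-based convexity results prescribe how it changes. We replace this prescription by conditions on the individual copulas. Suppose that near $(1,\dots,1)$, in logarithmic coordinates and uniformly in $x$, they are of Hölder class $\beta$ and asymptotically homogeneous. We prove that the feasibility set is convex for all $p$ close to one if $2/\beta+1/\nu<1$. For Student and normal rows, we construct counterexamples whenever $2/\beta+1/\nu\ge1$.

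**Keywords** Chance constraints · Decision-dependent copulas · Elliptical distributions · Eventual convexity

**Mathematics Subject Classification** 90C15 · 90C25 · 62H05

## 1 Introduction

### 1.1 Chance constraints with dependent rows

Let $V=[v_1,\dots,v_K]^T$ be a random $K\times n$ matrix with $K,n\ge2$, let $D\in\mathbb R^K$, and let $Q\subset\mathbb R^n$ be convex. Our subject is the problem

$$\min\ c^Tx\quad\text{subject to}\quad\varphi(x):=\mathbb P\{Vx\le D\}\ge p,\quad x\in Q.\tag{1}$$

Its feasibility set is denoted by $\mathrm{Feas}(p)$. It is *eventually convex* if it is convex for all $p$ close to one. Individual chance constraints go back to Charnes and Cooper [1], and joint ones to Miller and Wagner [8].

### 1.2 Eventual convexity and copulas

Henrion and Strugarek proved eventual convexity for independent constraints [4] and then brought copulas into the subject [5]. Van Ackooij and de Oliveira [14] treated Archimedean copulas. Van Ackooij and Malick [15] and Laguel et al. [7] treated nonseparable constraints whose random data are jointly elliptical.

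When only the individual rows are elliptical, their dependence enters (1) through the copula $C_x$ of $Vx$. Cheng et al. [2] took this copula to be Archimedean and independent of $x$. Nguyen and Lisser [10] allowed a Gumbel–Hougaard copula with parameter $1/\kappa(x)$. They required $\kappa$ to be twice differentiable and to satisfy an inequality $\kappa''\succeq\omega\,\kappa'\kappa'^T$ with $\omega>0$. Nguyen et al. [11] and Zhang and Lisser [16] developed this approach, again under conditions on $\kappa$.

These works treat the map $x\mapsto C_x$ as part of the data. However, all the copulas $C_x$ come from one matrix, and $Vx$ is linear in $x$. We ask whether this already supplies the smoothness and curvature in $x$ that convexity needs. The answer depends on the smoothness $\beta$ of the individual copulas (Definition 1) and on the tail index $\nu$ of the rows (Assumption 1). It is positive when

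$$\frac2\beta+\frac1\nu<1,\tag{2}$$

and for Student and normal rows it is negative otherwise. We assume no joint density of $V$ and no parametric form of $C_x$, and tail dependence is allowed. Unlike the thresholds in the works above, ours is not explicit.

Section 2 states the assumptions. Section 3 shows that smoothness in $D$ implies smoothness in $x$. Section 4 proves eventual convexity under (2), and Section 5 shows that (2) is sharp.

## 2 Elliptical rows and regular copulas

### 2.1 Preliminaries

For $\beta>0$, the Hölder norm $\|f\|_{\beta,U}$ bounds the derivatives of $f$ on $U$ up to order $q=\lceil\beta\rceil-1$, together with the $(\beta-q)$-Hölder constant of those of order $q$. We write $\lesssim$ for inequality up to a constant factor, $\asymp$ for the two-sided version, and $\mathbf 1=(1,\dots,1)$.

**Proposition 1 (Hölder spaces and differences, [13, Sections 2.5.12 and 3.4.2])** *Let $0<\gamma<\gamma_0<q$ with $q$ an integer, and let $f$ be continuous on a closed ball $U$. Suppose that $|f|\le B$ and that the $q$-th differences satisfy $|\Delta_h^qf|\le B\|h\|^{\gamma_0}$ whenever their nodes lie in $U$. Then $\|f\|_{\gamma,U}\lesssim B$.*

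We also use the classical interpolation inequality on $[-1,1]$,

$$|f''(0)|\lesssim\|f\|_\infty^{1-2/\gamma}\,\|f\|_{\gamma,[-1,1]}^{2/\gamma}\qquad(\gamma>2).\tag{3}$$

### 2.2 The probability function

Let $v_i=\mu_i+A_iY_i$, where $Y_i$ is spherical in $\mathbb R^n$ and $\Sigma_i=A_iA_i^T$ is positive definite. Following [2, 10], for $x\ne0$ we put

$$\sigma_i(x)=\sqrt{x^T\Sigma_ix},\qquad\xi_i(x)=\frac{(v_i-\mu_i)^Tx}{\sigma_i(x)},\qquad g_i(x)=\frac{D_i-\mu_i^Tx}{\sigma_i(x)}.$$

The distribution function $F_i$ of $\xi_i(x)$ does not depend on $x$, and

$$\varphi(x)=C_x\big(F_1(g_1(x)),\dots,F_K(g_K(x))\big).\tag{4}$$

Let $\bar F_i=1-F_i$, $\Lambda_i=-\log\bar F_i$ and $\lambda_i(t)=t\Lambda_i'(t)$.

**Assumption 1** Each $\Lambda_i$ is finite and infinitely differentiable for large $t$, and the following conditions hold as $t,z\to\infty$.

1. We have $\lambda_i(t)\to\nu_i\in(0,\infty]$, $\lambda_i(t)=O(t^2)$, and $t^q\lambda_i^{(q)}(t)=O(\lambda_i(t))$ for every $q\ge1$.
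2. Let $\xi,\eta$ be two coordinates of $Y_i$. Given $\xi=t$, the variable $\zeta=\sqrt{\lambda_i(t)}\,\eta/t$ has a bounded density and bounded absolute moments of each order $0<m<\nu_i+1$, uniformly in $t$.
3. We have $\lambda_i(\Lambda_i^{-1}(z))\asymp\lambda_j(\Lambda_j^{-1}(z))$ for all $i,j$.

We put $\nu=\min_i\nu_i$.

*Remark 1* Assumption 1 holds if all rows are Student, with possibly different degrees of freedom $\nu_i$. Indeed, $\lambda_i$ is then a smooth positive function of $t^{-2}\in[0,1]$. Given $\xi=t$, the variable $\eta$ is $\sqrt{(\nu_i+t^2)/(\nu_i+1)}$ times a Student variable with $\nu_i+1$ degrees of freedom. The assumption also holds, with $\nu=\infty$, if all rows are normal, since then $t^2/\lambda_i(t)=\int_0^\infty e^{-u-u^2/(2t^2)}du$.

*Remark 2* Condition 1 has three consequences for large arguments.

- The function $\log\lambda_i$ is Lipschitz in $\log t$. Hence $\Lambda_i(t)\ge\int_{t/2}^t\lambda_i(u)\,du/u\gtrsim\lambda_i(t)$.
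- The function $\log\Lambda_i^{-1}$ has bounded derivatives of all positive orders.
- For fixed $\alpha\in\mathbb R$, the function $\bar F_i\lambda_i^\alpha$ is decreasing up to a constant factor. This is clear if $\nu_i<\infty$. Otherwise its logarithmic derivative in $\log t$ is $-\lambda_i+O(1)<0$.

### 2.3 Regular families of copulas

Let $(U_1,\dots,U_K)$ have a copula $C$ as its distribution function. For $J\subset\{1,\dots,K\}$, $i\notin J$ and $z\in(0,\infty)^K$, put $z_*=\min_jz_j$ and

$$\pi(z)=\mathbb P\{U_i>1-e^{-z_i},\ U_j\le1-e^{-z_j}\ \ \forall j\in J\},\qquad\tilde\pi(z)=\pi(z)+e^{-z_*}z_i^{-2}.$$

Thus $\pi$ is the probability that row $i$ is violated while the rows in $J$ hold. The extra term in $\tilde\pi$ relaxes the conditions below where $\pi$ is negligible.

**Definition 1** Let $\beta>1$. A family of copulas is *$\beta$-regular* if the following conditions hold as $z_*\to\infty$, uniformly over the family and over $i$ and $J$.

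- **(R1)** $\|\pi\|_{\beta,\,z+[-1,1]^K}\lesssim\tilde\pi(z)$.
- **(R2)** $\pi(z+t\mathbf 1)=e^{-t}\pi(z)+o(\tilde\pi(z))$, uniformly in $t\in[0,1]$.

The definition involves only the values of the copulas near $\mathbf 1$, and it does not depend on how the family is indexed. It is preserved by finite unions, by taking mixtures, and by lowering $\beta$.

By (R1), $\tilde\pi(z')\asymp\tilde\pi(z)$ when $z'-z$ is bounded. Hence (R1) extends to cubes of any fixed size. By iteration, (R2) extends to any bounded range of $t\ge0$. By (R1) again, it remains true when $z+t\mathbf 1$ is perturbed by $o(1)$.

**Proposition 2** *The following families are $\beta$-regular for every $\beta>1$.*

1. *Gumbel–Hougaard and Joe copulas with parameter in a compact subset of $[1,\infty)$, and Clayton and Frank copulas with parameter in a compact subset of $(0,\infty)$.*
2. *Normal copulas, and Student copulas with fixed degrees of freedom, with correlation matrix in a compact set of positive definite matrices.*

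*Proof* 1. For an Archimedean generator $\psi$, put $\psi_j=\psi(1-e^{-z_j})$. Then

$$\pi(z)=\psi_i\int_0^1\Big|(\psi^{-1})'\Big(\sum_{j\in J}\psi_j+\tau\psi_i\Big)\Big|\,d\tau.$$

In all four families,

$$\psi(1-y)=y^\vartheta a(y,y^\vartheta),\qquad|(\psi^{-1})'(w)|=w^{1/\vartheta-1}b(w,w^{1/\vartheta}),$$

with $a,b$ smooth and positive near the origin. Here $\vartheta$ is the parameter for the first two families, and $\vartheta=1$ for the others. The property that each derivative of a positive function is bounded by a multiple of the function is preserved by sums, products and real powers. This gives (R1). The powers in the formula give (R2).

2. Let $t_j$ be the marginal quantile at level $1-e^{-z_j}$. Let $R$ be the correlation matrix of the $k$ coordinates in $J\cup\{i\}$. For a Student copula with $d$ degrees of freedom, $\pi(z)$ is a constant multiple of

$$\prod_{j\in J\cup\{i\}}t_j\int_{w_i>1,\ w_J\le\mathbf 1}\big(1+(t_jw_j)_j^TR^{-1}(t_jw_j)_j\big)^{-(d+k)/2}dw.$$

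Each derivative of the integrand in the variables $\log t_j$ is bounded by a multiple of the integrand. With Remark 2, this gives (R1). As $z_*\to\infty$ the term $1$ is negligible, and the shift by $t\mathbf 1$ multiplies each $t_j$ by $e^{t/d}+o(1)$. This gives (R2).

For a normal copula, $\pi(z)=\int_{z_i}^\infty e^{-w}P(w,z_J)\,dw$. Here $P$ is a conditional normal distribution function evaluated at quantiles, so it has bounded derivatives of all orders. The norm in (R1) is therefore $O(e^{-z_i})$. If $z_i-z_*\ge3\log z_i$, this is $o(\tilde\pi(z))$, and both conditions follow. Otherwise $t_j\ge(1-o(1))t_i$ for all $j$. Since the correlations are bounded away from one, $\pi(z+t\mathbf 1)\sim e^{-z_i-t}$, and both conditions follow again. □

In particular, $\{C_x:x\ne0\}$ is regular for jointly normal or jointly Student matrices with nonsingular scatter matrix, and for independent rows. It is also regular for finite mixtures of such models with the same row laws. We do not address which other families are generated by matrices.

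## 3 Smoothness of $\mathbb P\{Vx\le D\}$ with respect to $x$

For the Radon transform of a compactly supported function, smoothness in the offset implies smoothness in the direction [9, Section II.5]. The next lemma applies this principle to orthants and unbounded data. Unlike differentiability results such as [6], it uses no joint density.

**Lemma 1** *Let $\beta,m>1$ and $0<\gamma<\gamma_0:=\beta m/(\beta+m-1)$. Let $Z(s)=Z(0)+sW$ be a random line in $\mathbb R^k$. Let $O$ be a product of $k$ half-lines, each equal to $(-\infty,0]$ or $(0,\infty)$, and put $u(s,w)=\mathbb P\{Z(s)-w\in O\}$. Let $B\ge0$. Suppose that, for all $|s|\le1$, all $j$ and all $0<\delta\le1$, we have $\mathbb P\{Z_j(s)=0\}=0$ and*

- *(i) $\|u(s,\cdot)\|_{\beta,[-1,1]^k}\lesssim u(s,0)+B$,*
- *(ii) $\mathbb E\big[|W_j|^m;\ |W_j|>1,\ |Z_j(s)|\le\delta\big]\lesssim B\delta$.*

*Then $\|u(\cdot,0)\|_{\gamma,[-1,1]}\lesssim u(0,0)+B$. The constant depends only on $k,\beta,m,\gamma$ and the constants in (i) and (ii).*

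*Proof* Put $B'=u(0,0)+B$ and fix an integer $q\ge\beta m/(\beta-1)$, so that $q>m>\gamma_0$. Let $\mathcal I\subset[-1,1]$ be a closed interval of length $\ell$, and let $0<\delta\le1/2$. Call $j$ *active* if $|Z_j(s)|\le\delta$ for some $s\in\mathcal I$, and *fast* if $|W_j|>1$. Put $\vartheta_j=\ell|W_j|/\delta$.

An active coordinate satisfies $|Z_j|\le2\delta$ on a subinterval of $\mathcal I$ of length at least $\ell/(2\max(1,\vartheta_j))$. Also $\min(1,\vartheta^q)\max(1,\vartheta)\le\vartheta^m$. Hence (ii) gives

$$\mathbb E\big[\min(1,\vartheta_j^q);\ j\text{ active and fast}\big]\le\frac2\ell\int_{\mathcal I}\mathbb E\big[\vartheta_j^m;\ j\text{ fast},\ |Z_j(s)|\le2\delta\big]ds\lesssim B\ell^m\delta^{1-m}.\tag{5}$$

First take $\mathcal I=[-1,1]$ and $\delta=1/2$. By (5), the event that some coordinate is both active and fast has probability $O(B)$. Choose $w^\circ\in\{-1,1\}^k$ such that $O\subset O+w^\circ$. Outside that event, $Z(s)\in O$ implies $Z(0)\in O+w^\circ$. Thus $u(s,0)\le u(0,w^\circ)+O(B)\lesssim B'$, and (i) gives

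$$\|u(s,\cdot)\|_{\beta,[-1,1]^k}\lesssim B'\qquad(|s|\le1).\tag{6}$$

Next choose a smooth kernel $\omega$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put

$$u_\delta(s)=\int u(s,\delta w)\prod_j\omega(w_j)\,dw=\mathbb E\prod_j\chi_j\big(Z_j(s)/\delta\big).$$

Here $\chi_j$ is smooth and, outside $[-1,1]$, equals the indicator of the $j$-th half-line. By (6), $|u_\delta(s)-u(s,0)|\lesssim B'\delta^\beta$.

Let $\Delta$ be the $q$-th difference whose nodes span $\mathcal I$, and suppose $\ell+\delta<1$. Inactive factors are constant on $\mathcal I$, so

$$\Big|\Delta\prod_j\chi_j(Z_j/\delta)\Big|\lesssim\min\Big(1,\max_{j\text{ active}}\vartheta_j^q\Big).$$

If some active coordinate is fast, the maximum is attained at a fast one, and (5) applies. Otherwise the bound is at most $(\ell/\delta)^q$. In that case the product also vanishes on $\mathcal I$ unless $Z\in O+w^\circ$ at the left endpoint of $\mathcal I$. This event has probability $O(B')$ by (6). Altogether,

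$$|\Delta u(\cdot,0)|\lesssim B'\big(\delta^\beta+\ell^m\delta^{1-m}+(\ell/\delta)^q\big).$$

For small $\ell$, the choice $\delta=\ell^{m/(\beta+m-1)}$ gives $|\Delta u(\cdot,0)|\lesssim B'\ell^{\gamma_0}$. For the remaining $\ell$, this bound follows from (6). The function $u(\cdot,0)$ is continuous because $\mathbb P\{Z_j(s)=0\}=0$, so Proposition 1 applies. □

**Theorem 1** *Let $V$ be any random matrix, let $\Phi(x,D)=\mathbb P\{Vx\le D\}$, and let $\beta,m>1$. Suppose that, locally uniformly on an open set of pairs $(x,D)$, the function $\Phi(x,\cdot)$ has bounded Hölder norm of order $\beta$, and*

$$\mathbb E\big[(1+\|v_j\|)^m;\ |v_j^Tx-D_j|\le\delta\big]=O(\delta)\quad\text{as }\delta\to0,\text{ for all }j.$$

*Then $\Phi$ is locally of Hölder class $\gamma$ on this set, jointly in $(x,D)$, for every $\gamma<\beta m/(\beta+m-1)$.*

*Proof* Apply Lemma 1 to $Z(s)=L(Vx-D)+s(Vh-e)$, where $(h,e)$ is a unit vector and $L$ is a large constant. Then $u(s,w)=\Phi(x+sh/L,\,D+(se+w)/L)$. We obtain Hölder bounds of every order below $\gamma_0$ along segments, uniformly in their direction and locally uniformly in their position. These bound the differences of $\Phi$, and Proposition 1 concludes. □

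For Student or normal rows, any $1<m<\nu+1$ is admissible. The limiting exponent is $\beta(\nu+1)/(\beta+\nu)$, read as $\beta$ when $\nu=\infty$. It exceeds two exactly when (2) holds.

## 4 Convexity results for regular copulas

In this section, Assumption 1 holds, $\{C_x:x\ne0\}$ is $\beta$-regular, and (2) holds. We fix $\nu_0\in(1,\nu)$, $m<\nu+1$ and $\gamma$ such that $2<\gamma<\beta m/(\beta+m-1)$. In particular $m>2$.

The proof compares $1-\varphi$ with the expectation of an increasing function of the largest violation. We show that this expectation has positive curvature. This step follows the idea behind the convexity of conditional value-at-risk [12], and it needs $\nu>1$, as does the tail subadditivity of value-at-risk [3]. Lemma 1 and (R2) then pass the curvature to $1-\varphi$ itself.

### 4.1 The constraint along a line

Fix $x\ne0$ and $h\ne0$, and put

$$g_i=g_i(x),\qquad z_i=\Lambda_i(g_i),\qquad y_i=e^{-z_i},\qquad r_i=\lambda_i(g_i).$$

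The subscript $*$ denotes a row with the smallest $z_i$. All estimates are for $z_*\to\infty$, uniformly in $x$, $h$ and $D$. In particular we may assume $r_i\ge\nu_0$.

Decomposing $A_i^Th$ along $A_i^Tx$ and orthogonally to it, we get

$$X_i(s):=\frac{v_i^T(x+sh)-\mu_i^Tx}{\sigma_i(x)}=\xi_i+s(d_i+a_i\xi_i+b_i\eta_i).$$

Here $(\xi_i,\eta_i)$ has the law of two coordinates of $Y_i$, and

$$d_i=\frac{\mu_i^Th}{\sigma_i(x)},\qquad a_i=\frac{x^T\Sigma_ih}{\sigma_i(x)^2},\qquad b_i=\min_{\tau\in\mathbb R}\frac{\sigma_i(h-\tau x)}{\sigma_i(x)}.$$

Define the *speed* of row $i$ by $c_i=r_i|a_i|+\sqrt{r_i}\,b_i$, and number the rows so that $c_1\le\dots\le c_K$. This ordering matters for light tails, where the speeds need not be comparable. With $\varrho=\|h\|/\|x\|$, equivalence of norms, Remark 2 and Condition 3 give

$$b_i\asymp b_*,\qquad|d_i|\lesssim|a_i|+b_i\asymp\varrho,\qquad\varrho\lesssim c_i\lesssim z_i\varrho,\qquad y_ir_i^\alpha\lesssim y_*r_*^\alpha\quad(\alpha=1,-\tfrac12).\tag{7}$$

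Let $Z_i(s)=r_i\log(X_i(s)/g_i)$, with value $-\infty$ if $X_i(s)\le0$. Row $i$ is violated at $x+sh$ exactly when $Z_i(s)>0$. Put $N(s)=\max_iZ_i(s)$ and

$$u_i(s,w)=\mathbb P\{Z_i(s)>w_i,\ Z_j(s)\le w_j\ \ \forall j<i\},\qquad G(s,t)=\mathbb P\{N(s)>t\}=\sum_iu_i(s,t\mathbf 1).$$

Then $G(s,0)=1-\varphi(x+sh)$. We measure its curvature against the scale

$$\mathcal S=\sum_ic_i^2\pi_i+y_*r_*b_*^2,\qquad\text{where }\pi_i=u_i(0,0).$$

Let $\tilde\pi_i=\pi_i+y_*z_i^{-2}$. Since $\sum_i\pi_i=G(0,0)\ge y_*$, (7) yields

$$\mathcal S\gtrsim y_*\varrho^2>0,\qquad\sum_ic_i^2\tilde\pi_i\lesssim\mathcal S.\tag{8}$$

### 4.2 The second derivative of $G$

Fix $T\ge2$. All terms $o(\cdot)$ below are for fixed $T$.

**Lemma 2** *The following statements hold uniformly in $t\in[0,T+1]$.*

1. *The density of $Z_i(0)$ at $t$ is $(1+o(1))e^{-t}y_i$. Moreover, $u_i(0,t\mathbf 1)=e^{-t}\pi_i+o(\tilde\pi_i)$, and $|\partial_{w_i}u_i(0,t\mathbf 1)|\lesssim e^{-t}\tilde\pi_i$ with a constant independent of $T$.*
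2. *The function $G(\cdot,t)$ is of Hölder class $\gamma$ near $0$, and $G_{ss}(0,t)=e^{-t}G_{ss}(0,0)+o(\mathcal S)$.*

*Proof* Fix $i$. Let $j\le i$ and $|s|\le1/(2c_i)$, and let $w$ range over a fixed bounded interval. Put $\rho_j=((1+sa_j)^2+s^2b_j^2)^{1/2}$. Then $\rho_j\ge1/2$, so $x+sh\ne0$. A rotation of $(\xi_j,\eta_j)$ gives a pair $(\xi_j^s,\eta_j^s)$ with the same law such that $\xi_j^s=\xi_j(x+sh)$ and

$$X_j(s)=sd_j+\rho_j\xi_j^s,\qquad\dot X_j=d_j+\dot\rho_j\xi_j^s+b_j\eta_j^s/\rho_j,\tag{9}$$

where dots denote derivatives in $s$. Thus $Z_j(s)\le w$ means

$$\xi_j^s\le\theta:=(g_je^{w/r_j}-sd_j)/\rho_j.$$

The quantities $|sa_j|$ and $s^2b_j^2$ are $O(1/r_j)$. Also $|sd_j|\lesssim r_j^{-1/2}$ and $r_j\lesssim g_j^2$, so $|sd_j|/g_j$ is both $O(1/r_j)$ and $o(1)$. Hence $\log(\theta/g_j)=O(1/r_j)$. It follows that $\lambda_j(\theta)=(1+o(1))r_j$, by convergence if $\nu_j<\infty$ and by Remark 2 if $\nu_j=\infty$. The function $z_j(s,w):=\Lambda_j(\theta)$ therefore satisfies

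$$z_j(s,w)=z_j+O(1),\qquad\partial_wz_j(s,w)=1+o(1),\qquad\partial_w^qz_j(s,w)=O(1)\quad(q\ge2).\tag{10}$$

For $j>i$, set $z_j(s,w)=z_j+w$. Then $u_i(s,w)=\pi\big((z_j(s,w_j))_j\big)$, where $\pi$ belongs to the copula $C_{x+sh}$ and the set $J=\{1,\dots,i-1\}$. By (10) and (R2),

$$u_i(s,t\mathbf 1)=e^{-t}u_i(s,0)+o\big(u_i(s,0)+y_*z_i^{-2}\big).\tag{11}$$

At $s=0$, statement 1 follows from (10), (11) and (R1).

For statement 2, constants may depend on $T$. Put $B=\mathcal S/c_i^2$. For a large constant $L\ge2$, we apply Lemma 1 to the line

$$\hat Z_j(\tau)=r_j\Big(e^{-t/r_j}\,\frac{X_j(\tau/(Lc_i))}{g_j}-1\Big),\qquad j\le i,\quad|\tau|\le1.$$

The inequality $\hat Z_j\le\hat w$ is equivalent to $Z_j\le t+r_j\log(1+\hat w/r_j)$. This change of variable has bounded derivatives on $[-1,1]$, because $r_j\ge\nu_0>1$. Hence (i) follows from (R1), (10) and (8). Moreover, $\hat Z_j(\tau)$ has density $O(y_j)$ on $[-1,1]$.

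To check (ii), condition on a value $\xi_j^s=\theta$ in the above range. Since $r_j|\dot\rho_j|\lesssim c_j$ and $r_j|d_j|/g_j\lesssim c_j$, (9) gives

$$\frac{r_j}{g_j}|\dot X_j|\lesssim c_j+\sqrt{r_j}\,b_j|\zeta|,\tag{12}$$

with $\zeta$ as in Assumption 1. For $L$ large, the velocity $W_j$ of $\hat Z_j$ thus satisfies $|W_j|\le\frac12(1+\sqrt{r_j}\,b_j|\zeta|/c_i)$. So $|W_j|>1$ forces $|W_j|\le\sqrt{r_j}\,b_j|\zeta|/c_i$. As $\sqrt{r_j}\,b_j\le c_i$ and $m>2$, the expectation in (ii) is at most a constant times

$$\delta\,y_j\big(\sqrt{r_j}\,b_j/c_i\big)^m\le\delta\,y_jr_jb_j^2/c_i^2\lesssim\delta B.$$

By Lemma 1, statement 1 and (8), the function $f_t(\tau)=u_i(\tau/(Lc_i),t\mathbf 1)$ satisfies $\|f_t\|_{\gamma,[-1,1]}\lesssim B$. Then (11) gives $\|f_t-e^{-t}f_0\|_\infty=o(B)$, and (3) gives $f_t''(0)-e^{-t}f_0''(0)=o(B)$. Multiplying by $L^2c_i^2$ and summing over $i$ proves statement 2. □

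### 4.3 The speed of the most violated row

Let $I$ be the smallest index with $Z_I(0)=N(0)$. In this subsection all variables are evaluated at $s=0$. Put

$$P_t=\mathbb E\big[\dot Z_I^2;\ t<N\le t+1\big].$$

**Lemma 3** *There is $\varepsilon>0$, independent of $T$, such that $P_0\ge\varepsilon\mathcal S$ and $P_T\le\varepsilon^{-1}e^{-T}\mathcal S$ when $z_*$ is large enough, depending on $T$.*

*Proof* The constants in this proof do not depend on $T$. Given $Z_j=t\in[0,T+1]$, we have $\xi_j\ge g_j$, and so $|r_jd_j/\xi_j|\lesssim r_j|a_j|/g_j+\sqrt{r_j}\,b_j$. Therefore

$$\dot Z_j=r_j\frac{d_j+a_j\xi_j+b_j\eta_j}{\xi_j}=(1+o(1))\,r_ja_j+(1+o(1))\sqrt{r_j}\,b_j\big(\zeta_j+O(1)\big).\tag{13}$$

Here $\zeta_j$ is as in Assumption 1, and it is the only term that remains random. By Lemma 2 and (7),

$$\sum_j\mathbb E\big[r_jb_j^2(1+\zeta_j^2);\ t<Z_j\le t+1\big]\lesssim e^{-t}y_*r_*b_*^2\qquad(t=0,T).\tag{14}$$

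*Upper bound.* On $\{I=j\}$ we have $Z_l\le Z_j=N$ for all $l<j$. The law of $N$ on this event thus has density at most $|\partial_{w_j}u_j(0,t\mathbf 1)|\lesssim e^{-t}\tilde\pi_j$. With (13), (14) and (8),

$$P_T\lesssim e^{-T}\Big(\sum_jc_j^2\tilde\pi_j+y_*r_*b_*^2\Big)\lesssim e^{-T}\mathcal S.$$

*Lower bound.* By Lemma 2, $\mathbb P\{0<N\le1\}=(1-e^{-1}+o(1))\,G(0,0)\gtrsim y_*$. Suppose $b_*>0$. Since $\zeta_j$ has a bounded conditional density, (13) and (7) give, for every $\delta>0$,

$$\mathbb P\{0<Z_j\le1,\ |\dot Z_j|\le\delta\sqrt{r_*}\,b_*\}\lesssim\delta\,y_j\sqrt{r_*/r_j}\lesssim\delta\,y_*.$$

Taking $\delta$ small, we obtain

$$P_0\gtrsim y_*r_*b_*^2,\tag{15}$$

which is trivial if $b_*=0$.

Next, the event $E_i(t)=\{\max_{j<i}Z_j\le t<N\}$ has probability $\sum_{j\ge i}u_j(0,t\mathbf 1)$. Since $E_i(0)\setminus E_i(1)\subset\{I\ge i,\ 0<N\le1\}$,

$$\mathbb P\{I\ge i,\ 0<N\le1\}\ge\sum_{j\ge i}\big(u_j(0,0)-u_j(0,\mathbf 1)\big).$$

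Multiply by $c_i^2-c_{i-1}^2\ge0$, where $c_0=0$, and sum over $i$. Lemma 2 and (8) give

$$\mathbb E\big[c_I^2;\ 0<N\le1\big]\ge(1-e^{-1})\sum_jc_j^2\pi_j-o(\mathcal S).$$

By (13), $c_j^2\lesssim\dot Z_j^2+r_jb_j^2(1+\zeta_j^2)$. So the left side is $O(P_0)$, by (14) and (15). Adding (15) gives $\mathcal S\lesssim P_0$. □

### 4.4 The main result

**Theorem 2** *Suppose that Assumption 1 holds, that $\{C_x:x\ne0\}$ is $\beta$-regular, and that $2/\beta+1/\nu<1$. Then there is $p^*<1$ such that $\mathrm{Feas}(p)$ is convex for every $p\ge p^*$, every $D$ and every convex $Q$. The threshold depends only on the laws of the individual rows, on $\beta$, and on the bounds in (R1) and (R2).*

*Proof* Choose $T\ge2$ such that $\varepsilon^{-1}e^{(T+1)/\nu_0-T}\le\varepsilon/2$. This is possible because $\nu_0>1$. Put

$$\omega_0(t)=\max\{0,\min(t,1,T+1-t)\},\qquad\omega(t)=e^{t/\nu_0}\omega_0(t),\qquad\Psi(t)=\int_{-\infty}^t\omega.$$

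Let $\Theta(s)=\Psi(Z_I(s))$, where $I$ is still the index selected at $s=0$. Since $\Psi$ is nondecreasing,

$$\int\omega(t)G(s,t)\,dt=\mathbb E\,\Psi(N(s))\ge\mathbb E\,\Theta(s),\quad\text{with equality at }s=0.\tag{16}$$

The function $\Theta$ has a locally Lipschitz derivative. As $\ddot Z_j=-\dot Z_j^2/r_j$ and $r_j\ge\nu_0$,

$$\ddot\Theta=\Big(\omega'(Z_I)-\frac{\omega(Z_I)}{r_I}\Big)\dot Z_I^2\ge e^{Z_I/\nu_0}\,\omega_0'(Z_I)\,\dot Z_I^2.$$

Moreover, $|\ddot\Theta(s)|\lesssim\sum_j\dot Z_j(s)^2\,\mathbb 1\{0\le Z_j(s)\le T+1\}$. For fixed $x$ and $h$, (12) shows that these variables are bounded in $L^{m/2}$ for small $s$. Since $m>2$, they are uniformly integrable. Also $\ddot\Theta(s)\to\ddot\Theta(0)$ almost surely, because $N(0)$ has no atom in $[0,T+1]$. Consequently

$$\frac{\mathbb E[\Theta(s)+\Theta(-s)-2\Theta(0)]}{s^2}=\int_{-1}^1(1-|\tau|)\,\mathbb E\,\ddot\Theta(\tau s)\,d\tau\longrightarrow\mathbb E\,\ddot\Theta(0).$$

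Taking the same second difference in (16) and using Lemmas 2 and 3, we find

$$G_{ss}(0,0)\int\omega(t)e^{-t}dt+o(\mathcal S)=\int\omega(t)G_{ss}(0,t)\,dt\ge P_0-e^{(T+1)/\nu_0}P_T\ge\frac\varepsilon2\,\mathcal S.$$

Hence there is $\bar z\ge1$ such that $G_{ss}(0,0)>0$ whenever $z_*\ge\bar z$.

Put $p^*=1-e^{-\bar z}>1/2$ and

$$\Omega=\{x:\ \mu_i^Tx+F_i^{-1}(p^*)\,\sigma_i(x)\le D_i\ \ \forall i\}.$$

This set is convex, and it contains $\mathrm{Feas}(p)$ for $p\ge p^*$. We have shown that $\varphi$ has a negative second derivative along every line at every point of $\Omega\setminus\{0\}$. So a segment with feasible endpoints is feasible if it avoids the origin.

If the segment contains the origin, then $0\in\Omega$, and so $D\ge0$. In this case $Vx\le D$ implies $V(\tau x)\le D$ for $\tau\in[0,1]$, and the segment is again feasible. □

*Remark 3* It is essential that the copulas come from a matrix. Take $n=2$, standard Student rows with $\nu>1$, and $D=\mathbf 1$. Insert formally into (4) the Gumbel–Hougaard copula with parameter $1/\kappa(x)$, where $\kappa=(3+\cos q\vartheta)/4$, $q$ is an integer and $\vartheta$ is the polar angle of $x$. This family is smooth in $x$ and regular of every order. The resulting set has gauge $\|x\|F^{-1}(p^{K^{-\kappa(x)}})$. After normalization, the gauge tends to $\|x\|K^{\kappa(x)/\nu}$ as $p\to1$, and this limit is not convex when $q^2\log K>4\nu$. The set is therefore nonconvex for all $p$ close to one.

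## 5 Sharpness of the condition $2/\beta+1/\nu<1$

Let $\phi$ be the standard Student density on $\mathbb R^n$ with $\nu$ degrees of freedom, or the standard normal density if $\nu=\infty$. Let $F$ be the distribution function of one coordinate, and let $\Lambda=-\log\bar F$. Suppose $\beta>1$ and $2/\beta+1/\nu\ge1$.

We perturb independent rows by a small signed mass that lies far out along a constraint hyperplane. This mass crosses the hyperplane quickly when $x$ rotates.

Since regularity is preserved by lowering $\beta$, we may increase $\beta$ and assume that $\beta>2$ if $\nu<\infty$, and that $\beta=2$ if $\nu=\infty$. For $j\ge2$, put

$$(\varepsilon_j,R_j)=\big(2^{-j\beta},\,2^{j(\beta/2-1)}\big)\ \text{ if }\nu<\infty,\qquad(\varepsilon_j,R_j)=\big(j^{-2}4^{-j},\,\sqrt j\big)\ \text{ if }\nu=\infty.$$

For $\nu<\infty$, the inequality $2/\beta+1/\nu\ge1$ is equivalent to $\varepsilon_j2^j\le R_j^{-\nu-1}$. For $\nu=\infty$, we have $2^{-j}\le e^{-R_j^2/2}$. Write $v=(a,b)\in\mathbb R\times\mathbb R^{n-1}$. In both cases, for each integer $l\ge1$ and all $|a|\le l+1$, $\|b\|\le R_j$,

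$$\varepsilon_j2^jR_j^{1-n}\lesssim_l\phi(a,b),\qquad\varepsilon_j\lesssim_l\bar F(l+1+R_j),\qquad\sum_j\varepsilon_j4^jR_j^2=\infty.\tag{17}$$

Let $\chi\ge0$ be smooth and supported in $[-2,2]$, with $\chi(w)=w^2$ on $[-1,1]$. Let $\omega$ be a smooth radial probability density supported in the unit ball of $\mathbb R^{n-1}$, and let $U$ have the law of its first coordinate. Define

$$f_{lj}(a,b)=\varepsilon_j2^j\chi'\big(2^j(a-l)\big)\,R_j^{1-n}\omega(b/R_j),\qquad f_l=\sum_{j\ge2}f_{lj}.$$

Since $\chi'(0)=0$ and $\chi$ has compact support, $\sum_j|\chi'(2^jw)|$ is bounded. Thus (17) gives $\sum_j|f_{lj}|\lesssim_l\phi$, and $\int f_l=0$. For a unit vector $e=(e_1,e')$, let $H_{lj}(e,t)$ and $H_l(e,t)$ be the integrals of $f_{lj}$ and $f_l$ over $\{e^Tv\le t\}$.

**Lemma 4** *Uniformly in $e$ and $z\ge2$,*

$$\|H_l(e,\Lambda^{-1}(\cdot))\|_{\beta,[z-1,z+1]}\lesssim_le^{-z}.\tag{18}$$

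*Proof* If $e_1=0$, then $H_{lj}=0$. Otherwise, integration in $a$ gives

$$H_{lj}(e,t)=\operatorname{sgn}(e_1)\,\varepsilon_j\,\mathbb E\,\chi\big(2^j(t-le_1-\|e'\|R_jU)/e_1\big).\tag{19}$$

This is a convolution in $t$. Differentiating either factor gives, for every $q\ge0$,

$$\text{(a)}\quad|\partial_t^qH_{lj}|\lesssim\varepsilon_j(2^j/|e_1|)^q,\qquad\qquad\text{(b)}\quad|\partial_t^qH_{lj}|\lesssim\varepsilon_j2^{-j}(\|e'\|R_j)^{-1-q}.$$

We first show that $\|H_l(e,\cdot)\|_{\beta,\mathbb R}$ is bounded uniformly in $e$. If $|e_1|\le1/2$, then (b) is summable for every $q$. If $|e_1|>1/2$, there are three cases.

- If $\nu=\infty$, then (a) is summable for $q\le2$.
- If $\nu<\infty$ and $\beta$ is not an integer, then (a) is summable for $q<\beta$. For $q=\lfloor\beta\rfloor$, the increment of $\partial_t^qH_l$ over a distance $\delta$ is at most a constant times $\sum_j2^{j(q-\beta)}\min(1,2^j\delta)\lesssim\delta^{\beta-q}$.
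- If $\nu<\infty$ and $\beta\ge3$ is an integer, then (a) is summable for $q<\beta$, and it remains to bound the derivative of order $\beta$. By (b), the terms with $2^jR_j\|e'\|\ge1/4$ are $O((2^jR_j\|e'\|)^{-1-\beta})$, so their sum is bounded. Since $\chi^{(\beta)}$ is supported in $1\le|w|\le2$, any other term vanishes unless $1/2\le2^j|t-le_1|/|e_1|\le5/2$. At most three such terms remain, and each is bounded by (a).

This proves (18) for bounded $z$. Now let $t\ge2l+2$ belong to the support of $H_{lj}(e,\cdot)$. Then $t\le l+1+\|e'\|R_j$. Hence $\|e'\|R_j\ge t/2$, and $\varepsilon_j\lesssim_l\bar F(t)$ by (17). Summing (b) gives $t^q|\partial_t^qH_l|\lesssim_l\bar F(t)$ for every $q$. Since $\log\Lambda^{-1}$ has bounded derivatives, (18) follows. □

**Theorem 3** *Let $K,n\ge2$, $\beta>1$ and $\nu\in(0,\infty]$, with $2/\beta+1/\nu\ge1$. There is a random $K\times n$ matrix whose rows all have density $\phi$, whose family $\{C_x:x\ne0\}$ is $\beta$-regular, and for which $\{x\in\mathbb R^n:\mathbb P\{Vx\le\mathbf 1\}\ge p\}$ is nonconvex for values of $p$ arbitrarily close to one.*

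*Proof* Choose $\delta_l>0$ so small that $\sum_{l,j}\delta_l|f_{lj}|\le\phi$ and that $H=\sum_l\delta_lH_l$ satisfies (18). Put $f=\sum_l\delta_lf_l$ and $f^\circ(v)=\phi(2v)-2^{-n}\phi(v)$. Then $|f^\circ|\le\phi$ and $\int f^\circ=0$. The integral of $f^\circ$ over $\{e^Tv\le t\}$ is

$$H^\circ(t)=2^{-n}\big(\bar F(t)-\bar F(2t)\big).$$

It is positive for $t>0$ and also satisfies (18). Give $V$ the density

$$\big(\phi(v_1)\phi(v_2)+f(v_1)f^\circ(v_2)\big)\prod_{i\ge3}\phi(v_i).$$

This function is nonnegative, and all its row marginals equal $\phi$.

For the copula $C_x$, the function $\pi$ of Definition 1 equals $e^{-z_i}\prod_{j\in J}(1-e^{-z_j})$ plus a correction. The correction is present only if $\{1,2\}\subset J\cup\{i\}$. It then equals

$$\pm H\big(x/\|x\|,\Lambda^{-1}(z_1)\big)\,H^\circ\big(\Lambda^{-1}(z_2)\big)$$

times the factors of the other rows. By (18), its Hölder norm on $z+[-1,1]^K$ is $O(e^{-z_i-z_*})$. Thus (R1) and (R2) hold.

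Finally, fix $l$ and put $x_s=(1,s,0,\dots,0)/l$ and $t_s=l/\sqrt{1+s^2}$. By (19),

$$\varphi(x_s)=F(t_s)^K+F(t_s)^{K-2}H^\circ(t_s)\,\Gamma(s),\qquad\Gamma(s)=\sum_{l',j}\delta_{l'}\varepsilon_j\,\mathbb E\,\chi\big(2^j(l-l'-|s|R_jU)\big).$$

Every term of $\Gamma$ is nonnegative and vanishes at $s=0$. Keeping only the terms with $l'=l$ and $2^jR_j|s|\le1$, we get from (17)

$$\frac{\Gamma(s)}{s^2}\ge\delta_l\,\mathbb E[U^2]\sum_{j:\ 2^jR_j|s|\le1}\varepsilon_j4^jR_j^2\longrightarrow\infty\qquad(s\to0).$$

On the other hand, $F(t_s)^K=F(l)^K+O(s^2)$. Hence $\varphi(x_s)=\varphi(x_{-s})>\varphi(x_0)=F(l)^K$ for small $s\ne0$. At the level $p=\varphi(x_s)$, the points $x_{\pm s}$ are feasible and their midpoint $x_0$ is not. These levels tend to one as $l\to\infty$. □

## 6 Conclusion

For elliptical rows satisfying Assumption 1, uniform regularity of order $\beta$ of the individual copulas implies eventual convexity when $2/\beta+1/\nu<1$. No further condition on the map $x\mapsto C_x$ is needed. For Student and normal rows this condition is exact, and the conclusion can fail on its boundary. Explicit values of $p^*$, and matrices that combine light-tailed and heavy-tailed rows, are not covered by our results.
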